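# Minimax Regret for Bandits with Fixed Expert Advice When Every Action Is Available

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with fixed and known experts in the original protocol of the problem, where the learner may play any action and the losses are chosen in advance. For every set of experts and every horizon $T$, we determine the minimax expected regret up to polylogarithmic factors and an additive term of order $\sqrt T$. The rate is $\sqrt T\,\sup\mathbb E\sqrt{\min\{L,T\}}$. Here $L$ is the likelihood ratio between a random expert and the mixture of the experts, and the supremum is over the law of that expert. The best previous bounds scale with $\sqrt{\mathbb EL}$ instead of $\mathbb E\sqrt L$. The difference can be polynomial: on simple sets of experts, every algorithm that follows an expert in each round, EXP4 included, is polynomially suboptimal.

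## I. Introduction

In bandits with expert advice [2], a learner chooses one of $K$ actions in each of $T$ rounds and sees only the loss of that action. It competes with the best of $N$ experts, each of which recommends a distribution over the actions. EXP4 guarantees regret of order $\sqrt{KT\log N}$. Eldowa et al. [1] considered fixed and known experts, called *policies*, and asked how the optimal regret depends on the policy set $\Theta$.

Several similarity indices give upper bounds. McMahan and Streeter [3] replaced $K$ with $\mathcal S(\Theta)=\sum_j\max_\theta\theta(j)$. This index was refined in [1], and then in [4], which obtains order $\sqrt{\mathcal C(\Theta)T\log N}$ with the chi-squared capacity $\mathcal C(\Theta)$. The logarithm was later improved to $1+\log(N/\max\{\mathcal C(\Theta),1\})$ in [5].

All these algorithms select a policy and draw the action from it. The lower bounds of [1], [4] cover particular families of policies, and assume that the learner *must* act in this way, a model known as mediator feedback. The protocol of [2], [5] has no such restriction. In the worst case over time-varying advice and adaptive adversaries, the restriction does not change the rate [6].

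We answer the question of [1] in the unrestricted protocol, for all policy sets and horizons (Theorem 1). The regret is governed by an index $\Gamma_T(\Theta)$, which we call the half-moment capacity. It never exceeds $\sqrt{1+\mathcal C(\Theta)}$ and can be polynomially smaller. For example, on the $\epsilon$-uniform policies of [1], with $\epsilon\ge K^{-1/3}$ and $T\ge K$, the optimal regret is $\epsilon^{3/2}\sqrt{KT}$ up to logarithmic factors. Following policies costs at least order $\epsilon\sqrt{KT}$ on the same set. Our main lower bound (Theorem 7) holds for every policy set and uses i.i.d. losses.

The proof draws on several existing tools:

- Random subsampling of actions is used in [7], [8] to find one of many nearly optimal actions.
- Minimax duality and the trade-off between reward and information come from [9]–[11].
- We use the second-order aggregation rule of [12] and dyadic intervals as in [13].
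- Making exploration slightly costly in a lower bound is an idea found in [14].

The main new difficulty is that searching for rarely recommended actions can be expensive. We show how to explore so that this expense is charged to losses that the comparator itself suffers.

## II. Problem Formulation

The learner knows a set $\Theta=\{\theta_1,\dots,\theta_N\}$ of distributions over $[K]$. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed before the game. In round $t$, the learner chooses $A_t\in[K]$, possibly at random, and observes $\ell_t(A_t)$. Its regret is
$$
R_T=\mathbb E\sum_{t=1}^T\ell_t(A_t)-\min_{i\in[N]}\sum_{t=1}^T\langle\theta_i,\ell_t\rangle .
$$
Let $R_T^*(\Theta)$ be the infimum over learners of the supremum over losses of $R_T$. Let $R_T^{\rm med}(\Theta)\ge R_T^*(\Theta)$ be the same quantity under mediator feedback. The proofs use the rewards $r_t=1-\ell_t$.

For a nonnegative vector $v$, we write $|v|$ for its total mass and $v(J)$ for its mass on $J$. For a nonnegative measure $Q$ on $[N]$, let $\theta_Q=\sum_iQ(i)\theta_i$. We write $a\wedge b=\min\{a,b\}$, and $\operatorname{diam}(\Theta)$ for the diameter of $\Theta$ in total variation. A positive number divided by zero is infinite, and summands with zero weight are zero.

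## III. A Characterization of the Regret

### A. The Half-Moment Capacity

Given a distribution $P$ on $[N]$, draw $I\sim P$ and $A\sim\theta_I$, and let $L_P=\theta_I(A)/\theta_P(A)$. Thus $\log L_P$ is the information density of the channel from policies to actions. Define
$$
\Gamma_T(\Theta)=\sup_P\ \mathbb E\sqrt{L_P\wedge T}.
$$
The earlier indices are other moments of the same variable. The KL width of [1] equals the Shannon capacity $\sup_P\mathbb E\log L_P$, while $1+\mathcal C(\Theta)=\sup_P\mathbb EL_P$. Taking $P$ to be a point mass, and using Jensen's inequality, gives
$$
1\le\Gamma_T(\Theta)\le\sqrt{1+\mathcal C(\Theta)}\le\sqrt{\mathcal S(\Theta)}.
$$
We will use the definition in the following form, obtained by taking $P=Q/|Q|$. For every nonzero measure $Q$,
$$
\sum_{i,j}Q(i)\,\theta_i(j)\sqrt{\frac{T}{|Q|}\wedge\frac{\theta_i(j)}{\theta_Q(j)}}\ \le\ \Gamma_T(\Theta)\sqrt{|Q|}.\tag{1}
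$$

### B. The Main Result

**Theorem 1.** *There are universal constants $c_0,C>0$ such that, for every policy set $\Theta$ and every $T\ge1$,*
$$
c_0\sqrt T\left(\operatorname{diam}(\Theta)+\frac{\Gamma_T(\Theta)-1}{\log(2T)}\right)\ \le\ R_T^*(\Theta)\ \le\ C\,\Gamma_T(\Theta)\sqrt T\,\log^C(3NKT).
$$

Hence $R_T^*(\Theta)+\sqrt T$ always equals $\Gamma_T(\Theta)\sqrt T$ up to polylogarithmic factors. The same holds for $R_T^*(\Theta)$ itself if $\Gamma_T(\Theta)\ge2$, or if the diameter is bounded away from zero. We prove the upper bound in Section IV and the lower bound in Section V.

### C. Examples

We revisit the four families for which [1] proves lower bounds. The bounds quoted for $R_T^{\rm med}$ hold for sufficiently large $T$. The lower bounds on $R_T^*$ follow from Theorem 7 with uniform $P$, or from Lemma 8. We also use the fact that $n$-armed bandits admit regret $O(\sqrt{nT})$ [15].

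**Example 1** (Radially Symmetric Policies). Here $\theta_i=(1-\epsilon)\nu+\epsilon\nu_i$, where $N\ge2$ and $\nu,\nu_1,\dots,\nu_N$ have disjoint supports. Toss one coin before the game. With probability $1-\epsilon$, always sample from $\nu$. Otherwise, run a bandit algorithm on $\nu_1,\dots,\nu_N$. This strategy is optimal in order, and $R_T^*\asymp\epsilon\sqrt{(N\wedge T)T}$. In contrast, $R_T^{\rm med}\ge\sqrt{\epsilon NT}/18$ [1, Thm. 4]. At $\epsilon=N^{-1/2}$, the ratio is at least of order $N^{1/4}$.

**Example 2** (Two Policies). Apply the same coin to the common part $\theta_1\wedge\theta_2$. This gives $R_T^*\asymp\operatorname{diam}(\Theta)\sqrt T$. Under mediator feedback the regret is at least of order $\sqrt T$ times the Hellinger distance [1, Thm. 6], and that distance can be of order $\sqrt{\operatorname{diam}(\Theta)}$.

**Example 3** (Multi-Task Policies). The actions form sections of size $q\ge2$, and $\Theta$ contains every policy that is uniform over one action per section. Running a bandit algorithm in one random section gives $R_T^*\asymp\sqrt{qT}$ for $T\ge q$. In contrast, $R_T^{\rm med}\ge\sqrt{KT}/18$ [1, Thm. 8].

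**Example 4** ($\epsilon$-Uniform Policies). Here $N=K\ge2$ and $\theta_i(j)=(1-\epsilon)/K+\epsilon\mathbb I\{i=j\}$. We claim that
$$
\Gamma_T(\Theta)\asymp1+\epsilon\sqrt{(\epsilon K)\wedge T}.
$$
Uniform $P$ gives the lower estimate. If $\epsilon\le1/2$, then $L_P\le1$ unless $A=I$. That event has probability at most $\epsilon+1/K$, and on it $L_P\le1+2\epsilon K$. If $\epsilon>1/2$, use $\Gamma_T\le\sqrt{K\wedge T}$.

For $\epsilon\ge K^{-1/3}$ and $T\ge K$, it follows that $R_T^*$ is $\epsilon^{3/2}\sqrt{KT}$ up to logarithmic factors. The single coin gives only $\epsilon\sqrt{KT}$, and $R_T^{\rm med}\ge\epsilon\sqrt{KT}/18$ [1, Thm. 5].

## IV. The Upper Bound

By appending rounds with zero rewards, we may assume that $T\ge2$ is a power of two. This costs only a constant factor, since $\Gamma_{2T}\le\sqrt2\,\Gamma_T$. Put
$$
d=1+\log_2T,\qquad\Gamma=\Gamma_T(\Theta),\qquad B=\Gamma\sqrt T.
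$$
For $b\ge0$, the notation $a\lesssim b$ means $a\le C\log^C(3NKT)\,b$ for a universal $C$. In particular, the hidden factor never depends on the parameter $\delta$ introduced below.

The learner can round each observed reward randomly, so it suffices to treat binary rewards. The game is then finite. By the minimax theorem, it suffices to prove, for every joint law of an index $I\in[N]$ and a reward table $r$, that
$$
\mathbb E\sum_t\langle\theta_I,r_t\rangle-\mathrm{OPT}\lesssim B.\tag{2}
$$
Here $\mathrm{OPT}$ is the largest expected total reward of a learner who knows this law.

Informally, a *spike* is an action to which $\theta_I$ gives far more mass than the posterior mixture does. An information argument handles the mass outside the spikes. The spikes carry little mass, so a learner can recover their reward by finding one with small probability and then playing it often. Most of the work lies in organizing this search and paying for it.

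### A. Subsampling the Actions

The first lemma converts exploration into reward. It is proved in Appendix A.

**Lemma 2.** *Consider a bandit game of at most $T$ rounds. Before round $t$, the learner is shown an action $G_t$ and a vector $x_t\ge0$ with $|x_t|\le1$. Let $y_t(j)=r_t(j)-r_t(G_t)$ and $y(W,j)=\sum_{t\in W}y_t(j)$.*

*There are a strategy and positive numbers $\Lambda_1,\Lambda_2,\Lambda_3\lesssim1$, depending only on $K$ and $T$, with the following property. For every fixed sequence $(r_t,G_t,x_t)_t$, every $u\ge0$ with $|u|\le1$, and all intervals $W_1,\dots,W_K$,*
$$
\begin{aligned}
\sum_ju(j)\,y(W_j,j)\le{}&\Lambda_1\,\mathbb E\sum_ty_t(A_t)-\Lambda_2\sum_t\langle x_t,y_t\rangle\\
&+\Lambda_3\Bigg(\sqrt T+\sum_ju(j)\sqrt{\sum_{t\in W_j}\Big(T\wedge\frac{u(j)}{x_t(j)}\Big)}\Bigg).
\end{aligned}
$$

Here and below, intervals may be empty.

### B. Learning at Several Prices

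Fix $\delta\in(0,1]$, to be chosen at the end. For $k\ge0$, let
$$
\alpha_k=\delta2^{-k},\qquad\gamma_k=(\Gamma/\alpha_k)^2,\qquad U_k=\sqrt{\gamma_kT}=B/\alpha_k.
$$
If $\gamma_0>T$, the regret is trivially at most $T<B/\delta$, which suffices for our final choice of $\delta$. Otherwise, let $m<d$ be the largest index with $\gamma_m\le T$. Then $\alpha_mT\le2B$.

We define auxiliary learners, called *levels* $0,\dots,m$. Level $k$ values information at price $U_k$. Let $\xi_1,\dots,\xi_T$ be i.i.d. and independent of $(I,r)$. With probability $1/2$ we have $\xi_t=*$, and call round $t$ *free*. Otherwise $\xi_t$ is uniform on $\{0,\dots,m\}$, and level $\xi_t$ plays.

Let $\mathcal F_t^k$ be generated by $\xi_1,\dots,\xi_{t-1}$ and the rewards observed before round $t$ by levels $0,\dots,k$. Write $\mathbb E_t^k$ for the conditional expectation given $\mathcal F_t^k$. Let $v_t^k(j)$ be the conditional variance of $\mathbb E[r_t(j)\mid I,\mathcal F_t^k]$ given $\mathcal F_t^k$. With fixed tie-breaking, define the action of level $k$ and a greedy baseline action by
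$$
A_t^k=\arg\max_j\big\{\mathbb E_t^kr_t(j)+U_kv_t^k(j)\big\},\qquad G_t=\arg\max_j\mathbb E_t^0r_t(j).
$$
These are functions of $(r,\xi)$. Nothing played in a free round affects them. Finally, define
$$
\begin{aligned}
s_t^k&=\mathbb E_t^k\big[r_t(A_t^k)-r_t(G_t)\big]+U_kv_t^k(A_t^k)\ \ge0,\\
y_t(j)&=\mathbb I\{\xi_t=*\}\big(r_t(j)-r_t(G_t)\big),\\
\mathrm{Base}&=\mathbb E\sum\nolimits_tr_t(G_t),\qquad g=(\mathrm{OPT}-\mathrm{Base})_+.
\end{aligned}
$$

**Lemma 3.** *The following statements hold for each $k\le m$.*

*(a) $\mathrm{Base}\le\mathrm{OPT}+U_0\log N$. Moreover, suppose the actions $A_t$ of the free rounds are chosen using $\mathcal F_t^k$, feedback from earlier free rounds, and private randomness. Then $\mathbb E\sum_ty_t(A_t)\le g+U_k\log N$.*

*(b) $\mathbb E\sum_ts_t^k\lesssim g+U_k$, and $\mathbb E\sum_ts_t^0\lesssim U_0$.*

*(c) $\mathbb E_t^ky_t(j)\le s_t^k$ for all $j$. Moreover, let $c(i,j)\ge0$ be $\mathcal F_t^k$-measurable, and put $\bar c(j)=\mathbb E_t^kc(I,j)$ and $\|c\|=\sum_j\max_ic(i,j)$. Then*
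$$
2\,\mathbb E_t^k\langle c(I,\cdot),y_t\rangle\le\mathbb E_t^k\langle\bar c,y_t\rangle+|\bar c|\,s_t^k+\|c\|/U_k.\tag{3}
$$

*Proof.* By Pinsker's inequality, the mutual information between $I$ and $r_t(j)$, given the history $\mathcal F_t^k$, is at least $2v_t^k(j)$. Level $k$ plays with probability $1/(2m+2)$, so the chain rule gives
$$
\mathbb E\sum_tv_t^k(A_t^k)\le(m+1)\log N.\tag{4}
$$
Consider the learner who plays $A_t^l$ when $\xi_t=l\le k$, plays $G_t$ when $\xi_t\in\{k+1,\dots,m\}$, and plays $A_t$ in free rounds. This learner observes $\mathcal F_t^k$, so it is admissible. By (4) and $s_t^l\ge0$, its expected reward is at least
$$
\mathrm{Base}-\tfrac12\log N\sum_{l\le k}U_l+\mathbb E\sum_ty_t(A_t).
$$
This reward is at most $\mathrm{OPT}$, and $\sum_{l\le k}U_l\le2U_k$. Both claims in (a) follow, the first with $k=0$ and $A_t=G_t$.

Taking $A_t=A_t^k$ in (a) and using (4) gives the first claim in (b). The second follows from (4) and $s_t^0\le U_0v_t^0(A_t^0)$.

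For (c), fix $j$ and condition on $\mathcal F_t^k$. Let $\mu=\mathbb E[y_t(j)\mid I,\mathcal F_t^k]$, with mean $\bar\mu$. The definition of $A_t^k$ gives $U_kv_t^k(j)\le s_t^k-2\bar\mu$ and $U_kv_t^k(G_t)\le s_t^k$. Hence
$$
0\le U_k\operatorname{Var}\mu\le\tfrac12U_k\big(v_t^k(j)+v_t^k(G_t)\big)\le s_t^k-\bar\mu.
$$
Since $\operatorname{Var}c(I,j)\le\bar c(j)\max_ic(i,j)$, the Cauchy–Schwarz and AM–GM inequalities give
$$
2\operatorname{Cov}(c(I,j),\mu)\le\bar c(j)(s_t^k-\bar\mu)+\max_ic(i,j)/U_k.
$$
Add $2\bar c(j)\bar\mu$ to both sides and sum over $j$. ∎

### C. Following the Posterior

Which actions are spikes depends on the posterior, which moves. We now group the policies so that the relevant sets change monotonically within each group.

Fix a level and omit its index. Let $P_t(i)=\mathbb P(I=i\mid\mathcal F_t)$. Policy $i$ *jumps* at round $t$ if $P_t(i)$ is at least twice, or at most half, its value at the previous jump. For the first jump we compare with $P_1(i)$. Policies of posterior probability zero are ignored from then on.

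A *cohort* consists of a dyadic interval $W\subseteq[T]$, with first round $t_W$, and an $\mathcal F_{t_W}$-measurable set of member policies. Let $Q$ be the restriction of $P_{t_W}$ to the members, and let $\beta=|Q|$. Empty cohorts are ignored.

A member is *present* at $t\in W$ if it has no jump in $(t_W,t]$. For a present member,
$$
Q(i)/4\le P_t(i)\le4Q(i).\tag{5}
$$
Let $Q_t$ be the restriction of $Q$ to the present members, and let $\lambda=80d$. For $t\in W$ we make the following definitions.

- The *cap* $h_t(j)$ is the largest $h\ge0$ such that $\beta h\le\gamma\sum_iQ_t(i)(\theta_i(j)\wedge h)$.
- The *capped mass* is $a_t(j)=\sum_iQ_t(i)(\theta_i(j)\wedge h_t(j))$. By continuity, $a_t(j)=\beta h_t(j)/\gamma$.
- The *spikes* of $i$ are $S_t(i)=\{j:\theta_i(j)>h_t(j)\}$. A member is *light* if it is present and $\theta_i(S_t(i))\le\lambda\alpha$.
- The quantity $z_t(j)$ is the sum of $Q(i)\theta_i(j)$ over the members $i$ that, at some round of $W$ up to $t$, were light and had $j$ as a spike.
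- The *deferred actions* are $J_t=\{j:z_t(j)>a_t(j)\}$. A member is *good* if it is light and $\theta_i(J_t)\le\lambda^2\alpha$.

Since $Q_t$ decreases with $t$, so do $h_t$ and $a_t$. The sets $S_t(i)$ and $J_t$ therefore increase, and a member that stops being good never becomes good again. Also $|h_t|\le\gamma$, because $|a_t|\le\beta$. Splitting the mass on an action into spikes and non-spikes gives
$$
\sum_{i\text{ good at }t}Q(i)\theta_i(j)\le a_t(j)+z_t(j)\le2a_t(j)\qquad\text{for }j\notin J_t.\tag{6}
$$

**Lemma 4.** *At each $t\in W$, the members that are present but not good have $P_t$-mass at most $20\beta/\lambda$.*

*Proof.* We may assume $Q_t\ne0$. Let $h^*(j)=\gamma\theta_{Q_t}(j)/(2\beta)$ and $e(j)=\sum_iQ_t(i)\theta_i(j)\mathbb I\{\theta_i(j)>h^*(j)\}$. Since $\gamma\le T$ and $|Q_t|\le\beta$, inequality (1) gives $|e|\sqrt{\gamma/(2\beta)}\le\Gamma\sqrt\beta$. That is, $|e|\le\sqrt2\,\beta\alpha$.

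If $h_t(j)\ge h^*(j)$, the $Q_t$-weighted spike mass on $j$ is at most $e(j)$. Otherwise, maximality of $h_t(j)$ gives $\sum_iQ_t(i)(\theta_i(j)\wedge h^*(j))<\theta_{Q_t}(j)/2$, and so $\theta_{Q_t}(j)\le2e(j)$. Therefore
$$
\sum_iQ_t(i)\,\theta_i(S_t(i))\le3\beta\alpha.
$$
Since the spike sets increase, $|z_t|\le\lambda\beta\alpha$. Consequently,
$$
\sum_iQ_t(i)\,\theta_i(J_t)\le a_t(J_t)+3\beta\alpha\le|z_t|+3\beta\alpha\le2\lambda\beta\alpha.
$$
Markov's inequality, applied to the last two displays, bounds the $Q$-mass in question by $5\beta/\lambda$. Now use (5). ∎

We next assign policies to cohorts. Let
$$
n_0=\lceil17\log(NT)\rceil,\qquad n_1=d(n_0+1)+1,\qquad n_2=\lceil2n_1\log(2n_1T)\rceil.
$$
There is one cohort $(W,n)$ for each dyadic $W$ and each $n\le n_2$. Every policy goes through *phases*, starting phase 1 in round 1.

1. When phase $n$ starts at round $t$, partition $[t,T]$ into maximal dyadic intervals. There are at most $d$ of them.
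2. While the phase lasts, the policy joins $(W,n)$ at the first round of each such interval $W$. This becomes its *current* cohort.
3. The phase ends at the first round in which the policy is not good in its current cohort. Phase $n+1$ starts in that same round.
4. The policy is *dropped* at the start of the round of its $(n_0+1)$-th jump, or when it starts phase $n_2+1$. It has no current cohort from then on.

Within a round we form the cohorts in increasing order of $n$, so the construction is not circular. A policy remains a member of every cohort it has joined.

Once a round has been processed, each undropped policy is good in its current cohort. From here on, "current" refers to this final assignment. The rounds in which a given cohort is current for a given policy form an interval. Each round lies in at most $dn_2\lesssim1$ cohorts, and each policy joins at most $dn_2$ cohorts.

**Lemma 5.** *The probability that $I$ is dropped is at most $2/T$.*

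The proof is in Appendix B.

### D. Exploration Charged to the Comparator

We run this construction separately at every level. Level $k$ will explore actions that level $k-1$ has deferred.

Let $D_t^k(i)$ be the union, over $t'\le t$, of the set $J_{t'}$ of the level-$k$ cohort that is current for $i$ at $t'$. Goodness and monotonicity give
$$
\theta_i(D_t^k(i))\le dn_2\lambda^2\alpha_k\lesssim\alpha_k.\tag{7}
$$
Define $q_t^0(i,j)=\delta\theta_i(j)$, and for $k\ge1$ define $q_t^k(i,j)=\theta_i(j)\mathbb I\{j\in D_t^{k-1}(i)\}$. These arrays are $\mathcal F_t^k$-measurable and nondecreasing in $t$, and $|q_t^k(i,\cdot)|\lesssim\alpha_k$.

For a level-$k$ cohort and a round $t$ in its interval, put
$$
\bar q_t(j)=\sum_iQ(i)\,q_t^k(i,j),\qquad\pi_t(j)=1\wedge\frac{\bar q_t(j)}{a_t(j)},
$$
with $\pi_t(j)=1$ if $a_t(j)=0$. Then put
$$
c_t(i,j)=\mathbb I\{i\text{ is a present member}\}\,\big(\theta_i(j)\wedge h_t(j)\big)\,\pi_t(j).
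$$
Let $c_t^k$ be the sum of these arrays over the level-$k$ cohorts containing $t$. The *exploration vector* of level $k$ is $x_t^k(j)=\mathbb E_t^kc_t^k(I,j)$.

With $y(W,j)=\sum_{t\in W}y_t(j)$ and maxima taken over all intervals, define
$$
Y^+(j)=\max_Wy(W,j),\qquad Y^-(j)=\max_W\big(-y(W,j)\big),\qquad X=\langle\theta_I,Y^-\rangle.
$$
Let $\mathcal T^k(i,j)$ be the set of rounds in which $i$ has a current level-$k$ cohort that does not defer $j$ and, if $k\ge1$, a current level-$(k-1)$ cohort that does.

**Lemma 6.** *For each $k\le m$, we have $|x_t^k|\lesssim\alpha_k$ for all $t$, and*
$$
-\mathbb E\sum_t\langle x_t^k,y_t\rangle\lesssim\mathbb EX+g+B,\tag{8}
$$
$$
\mathbb E\sum_j\theta_I(j)\sqrt{\sum_{t\in\mathcal T^k(I,j)}\Big(T\wedge\frac{\theta_I(j)}{x_t^k(j)}\Big)}\lesssim\frac B{\sqrt\delta}.\tag{9}
$$

*Proof.* By (5), each cohort contributes to $x_t^k(j)$ between $1/4$ and $4$ times $a_t(j)\wedge\bar q_t(j)$. Since $|\bar q_t|\lesssim\beta\alpha_k$, we get $|x_t^k|\lesssim\alpha_k$. Also $\sum_jh_t(j)\pi_t(j)\le\gamma_k|\bar q_t|/\beta$, so $\|c_t^k\|\lesssim\gamma_k\alpha_k$.

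*Proof of (8).* Within a cohort, $t\mapsto c_t(I,j)$ is the product of a nonincreasing function with values in $[0,\theta_I(j)]$ and a nondecreasing function with values in $[0,1]$. Write each factor as an integral of the indicators of its level sets. The product is then a mixture of indicators of intervals, with total weight at most $\theta_I(j)$. Hence
$$
-\sum_tc_t(I,j)\,y_t(j)\le\theta_I(j)Y^-(j).
$$
Summing over actions and over the cohorts joined by $I$ gives $-\sum_t\langle c_t^k(I,\cdot),y_t\rangle\le dn_2X$. By (3) and Lemma 3(b), the left side of (8) is therefore
$$
\lesssim\mathbb EX+\alpha_k(g+U_k)+T\gamma_k\alpha_k/U_k.
$$
This proves (8), since $T\gamma_k/U_k=U_k$ and $\alpha_kU_k=B$.

*Proof of (9).* Fix the label of a level-$k$ cohort and, if $k\ge1$, the label of a level-$(k-1)$ cohort. Let $Q$ be the measure of the former. Let $F_t$ be the set of policies for which these cohorts are current at $t$, and let $w_t=\sum_{i\in F_t}Q(i)\theta_i$.

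Suppose $i\in F_t$ and $t\in\mathcal T^k(i,j)$. Then (6) gives $a_t(j)\ge w_t(j)/2$. We also have $\bar q_t(j)\ge\delta w_t(j)$. This is immediate for $k=0$, and for $k\ge1$ it holds because $j\in D_t^{k-1}(i')$ for every $i'\in F_t$. Thus $x_t^k(j)\ge\delta w_t(j)/8$.

By subadditivity of the square root, it suffices to show that the sum of $\mathbb E\Phi(I)$ over all choices of labels is $\lesssim B$, where
$$
\Phi(i)=\sum_j\theta_i(j)\sqrt{\sum_{t:\,i\in F_t}\Big(T\wedge\frac{\theta_i(j)}{w_t(j)}\Big)}.
$$
Adding the rounds one at a time writes $\Phi(i)$ as a sum of nonnegative increments. The increment of round $t$ is $\mathcal F_t^k$-measurable and vanishes unless $i\in F_t$. Conditioning each increment on $\mathcal F_t^k$ and using (5),
$$
\mathbb E\Phi(I)\le4\,\mathbb E\sum_iQ(i)\Phi(i).
$$

Split each interval $\{t:i\in F_t\}$ into at most $2d$ dyadic intervals. Let $F_V$ be the set of policies whose split uses the dyadic interval $V$. For $t\in V$ we have $F_V\subseteq F_t$. Applying (1) to the restriction of $Q$ to $F_V$, which has mass at most one, we obtain
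$$
\sum_iQ(i)\Phi(i)\le\Gamma\sum_V\sqrt{|V|\,Q(F_V)},
$$
where $|V|$ is the length of $V$.

Now sum over the labels and over the $V$ contained in the intervals of those labels. The lengths $|V|$ add up to at most $d(dn_2)^2T$. Each member of a level-$k$ cohort is counted at most $2d\cdot dn_2$ times in the terms $Q(F_V)$ of that cohort. The expected total mass of all level-$k$ cohorts is the expected number of cohorts joined by $I$, which is at most $dn_2$. So the terms $Q(F_V)$ have expected sum at most $2d(dn_2)^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### E. Proof of the Upper Bound in Theorem 1

Let $\mathcal E$ be the event that $I$ is dropped at no level. By Lemma 5, $\mathbb P(\mathcal E^c)\le2d/T$.

*The mass outside the spikes.* Using the current level-0 cohort of $i$, let $b_t(i,j)=\theta_i(j)\mathbb I\{j\notin S_t(i)\}$. Set $b_t(i,j)=0$ if there is no such cohort. Each cohort has $|h_t|\le\gamma_0$, so $\|b_t\|\lesssim\gamma_0$. Lemma 3(b) and both parts of Lemma 3(c) give
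$$
\mathbb E\sum_t\langle b_t(I,\cdot),y_t\rangle\lesssim U_0+T\gamma_0/U_0=2B/\delta.
$$

*Reduction to a vector of small mass.* Let $S$ be the union over time of the spike sets of $I$ in its current level-0 cohorts. As in (7), $\theta_I(S)\lesssim\delta$. Define
$$
u(j)=\mathbb I_{\mathcal E}\,\theta_I(j)\big(\delta+\mathbb I\{j\in S\}\big),
$$
so that $u\le2\theta_I$ and $|u|\lesssim\delta$. Decompose
$$
\theta_I=(1-\delta)\,b_t(I,\cdot)+(1-\delta)\big(\theta_I-b_t(I,\cdot)\big)+\delta\theta_I.
$$
On $\mathcal E$, the difference $\theta_I(j)-b_t(I,j)$ vanishes for $j\notin S$. For $j\in S$, it equals $\theta_I(j)$ on at most $dn_2$ intervals and vanishes elsewhere. For the last term, splitting $[T]$ around an interval attaining $Y^-(j)$ gives $y([T],j)\le2Y^+(j)-Y^-(j)$.

On $\mathcal E^c$, the last two terms contribute at most $3T-\delta X$ to $\sum_t\langle\theta_I,y_t\rangle$. Altogether,
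$$
\mathbb E\sum_t\langle\theta_I,y_t\rangle+\delta\,\mathbb EX\lesssim B/\delta+\mathbb E\langle u,Y^+\rangle.\tag{10}
$$
The term $\delta\,\mathbb EX$ on the left will pay for exploration.

*Splitting among the levels.* Work on $\mathcal E$ and fix $j$. The horizon splits into $\lesssim1$ intervals on which, at every level, neither the current cohort of $I$ nor whether it defers $j$ changes. Consider one such interval. If some level does not defer $j$, the interval lies in $\mathcal T^k(I,j)$ for the smallest such level $k$. Otherwise, $j\in D_T^m(I)$.

Let $Y^k(j)$ be the maximum of $y(W,j)$ over intervals $W\subseteq\mathcal T^k(I,j)$. By (7) and $\alpha_mT\le2B$,
$$
\langle u,Y^+\rangle\lesssim B+\sum_{k=0}^m\langle u,Y^k\rangle.\tag{11}
$$

*Bounding one level.* Let $u^k$ be the restriction of $u$ to the actions with $\mathcal T^k(I,j)\ne\emptyset$. Then $|u^k|\lesssim\alpha_k$. For $k\ge1$ this follows from (7), since these actions lie in $D_T^{k-1}(I)$. Choose a deterministic number $\bar\alpha$, with $0<\bar\alpha\lesssim\alpha_k$, that bounds $|u^k|$ and every $|x_t^k|$.

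In the free rounds, run the strategy of Lemma 2 with inputs $G_t$ and $\delta^2x_t^k/\bar\alpha$. These inputs are $\mathcal F_t^k$-measurable, so Lemma 3(a) applies. Conditionally on $(I,r,\xi)$ they form a fixed sequence, so Lemma 2 also applies. We use it with the vector $u^k/\bar\alpha$ and the intervals attaining $Y^k(j)$.

Multiply the resulting inequality by $\bar\alpha$ and take expectations. By Lemma 3(a), (8) and (9),
$$
\begin{aligned}
\mathbb E\langle u,Y^k\rangle&\lesssim\alpha_k(g+U_k)+\delta^2(\mathbb EX+g+B)+\alpha_k\sqrt T+\delta^{-3/2}B\\
&\lesssim\delta g+\delta^2\,\mathbb EX+\delta^{-3/2}B.
\end{aligned}
$$

*Choosing $\delta$.* Combine this with (10) and (11). There is a number $\Lambda=C\log^C(3NKT)\ge1$, independent of $\delta$, such that
$$
\mathbb E\sum_t\langle\theta_I,y_t\rangle+\delta\,\mathbb EX\le\Lambda\big(\delta g+\delta^2\,\mathbb EX+\delta^{-3/2}B\big).
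$$
Take $\delta=1/(2\Lambda)$. Since $X\ge0$, the terms in $X$ can be discarded. The first term on the left equals $\frac12\big(\mathbb E\sum_t\langle\theta_I,r_t\rangle-\mathrm{Base}\big)$, so
$$
\mathbb E\sum_t\langle\theta_I,r_t\rangle\le\mathrm{Base}+g+(2\Lambda)^{5/2}B.
$$
By Lemma 3(a), $\mathrm{Base}+g=\max\{\mathrm{Base},\mathrm{OPT}\}\le\mathrm{OPT}+2\Lambda B\log N$. This proves (2). ∎

## V. Lower Bounds

An unrestricted learner can earn much more than every policy, so even a small chance of finding a good action may cancel its regret. It is therefore not enough to show that the environments are hard to distinguish. We penalize each action so that searching is unprofitable in expectation.

**Theorem 7.** *For every policy set $\Theta$, every distribution $P$ on $[N]$, and every $\gamma\in[16,T]$,*
$$
R_T^*(\Theta)\ge\frac1{32}\sqrt{\gamma T}\ \mathbb P(L_P\ge\gamma).
$$
*The bound already holds for i.i.d. Bernoulli losses.*

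*Proof.* Consider only the policies in the support of $P$. Let $E_j$ be the set of $i$ with $\theta_i(j)>0$ and $\theta_i(j)\ge\gamma\theta_P(j)$. Put $\rho_j=P(E_j)$ and $p=\mathbb P(L_P\ge\gamma)$. Then $\rho_j\le1/\gamma$, and
$$
p=\sum_j\sum_{i\in E_j}P(i)\theta_i(j)\ge\gamma\sum_j\rho_j\theta_P(j).
$$
Let $\Delta=\frac1{16}\sqrt{\gamma/T}$. Define environments with independent Bernoulli rewards of means
$$
\mu_0(j)=\frac12-\frac{\gamma\Delta}2\rho_j,\qquad\mu_i(j)=\mu_0(j)+\Delta\,\mathbb I\{i\in E_j\}.
$$
All these means lie in $[1/4,3/4]$. Draw $I\sim P$ and use environment $\mu_I$. The policy $\theta_I$ earns at least $T/2+T\Delta p/2$ in expectation. Since $T\Delta p/2$ is the claimed bound, it suffices to show that every deterministic learner earns at most $T/2$.

The learner earns $T/2+\Delta(a-\gamma b/2)$, where
$$
a=\mathbb E\sum_t\mathbb I\{I\in E_{A_t}\},\qquad b=\mathbb E\sum_t\rho_{A_t}.
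$$
Let $Z_t^i$ be the likelihood ratio of $\mu_i$ against $\mu_0$ for the first $t-1$ observations, and let $Z_t=\sum_iP(i)Z_t^i$. Let $\sigma$ be the first $t\le T$ with $Z_t<1/2$, or $T+1$ if there is none. Put $b_0=\mathbb E_0\sum_{t<\sigma}\rho_{A_t}$, where $\mathbb E_0$ refers to $\mu_0$. A change of measure gives $b\ge b_0/2$.

The function $\phi(z)=z-1-\log z$ is nonnegative and convex. By optional stopping and the chain rule, for every $t\le T+1$,
$$
\sum_iP(i)\,\mathbb E_0\phi(Z^i_{t\wedge\sigma})=\sum_iP(i)\,\mathbb E_0\sum_{s<t\wedge\sigma}\mathrm{kl}\big(\mu_0(A_s),\mu_i(A_s)\big)\le\kappa,
$$
where $\kappa=\frac{16}3\Delta^2b_0$. Here we used the Bernoulli bound $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$.

Since $z\le2+2\phi(z)$ for all $z>0$, the rounds before $\sigma$ contribute to $a$ at most
$$
\sum_iP(i)\,\mathbb E_0\sum_{t<\sigma}Z_t^i\,\mathbb I\{i\in E_{A_t}\}\le2b_0+2T\kappa.
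$$
Since $z\le3\phi(z)$ for $z\le1/2$, convexity of $\phi$ shows that the remaining rounds contribute at most
$$
T\,\mathbb P(\sigma\le T)=T\,\mathbb E_0\big[Z_\sigma\mathbb I\{\sigma\le T\}\big]\le3T\kappa.
$$
Using $\gamma\ge16$, we conclude that $a\le(2+5\gamma/48)\,b_0\le\gamma b_0/4\le\gamma b/2$. ∎

Small likelihood ratios are covered by the standard random-sign argument.

**Lemma 8.** *For every $\Theta$ and $T$, we have $R_T^*(\Theta)\ge\operatorname{diam}(\Theta)\sqrt{T/8}$.*

*Proof.* Let $\theta,\theta'$ attain the diameter. Let $\chi_j=1$ if $\theta(j)\ge\theta'(j)$, and $\chi_j=-1$ otherwise. With independent uniform signs $\varepsilon_t$, set $r_t(j)=(1+\varepsilon_t\chi_j)/2$. Every learner earns $T/2$ in expectation. The better of $\theta$ and $\theta'$ earns $T/2+\frac12\operatorname{diam}(\Theta)\,\mathbb E|\sum_t\varepsilon_t|$ in expectation. Khintchine's inequality gives $\mathbb E|\sum_t\varepsilon_t|\ge\sqrt{T/2}$. ∎

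*Proof of the lower bound in Theorem 1.* For every $L>0$,
$$
\sqrt{L\wedge T}-1\le4\Big(1-\frac1L\Big)_++\int_{16}^{\max\{16,T\}}\mathbb I\{L\ge\gamma\}\,\frac{d\gamma}{2\sqrt\gamma}.
$$
The expectation of $(1-1/L_P)_+$ is the average total variation distance between $\theta_I$ and $\theta_P$, which is at most $\operatorname{diam}(\Theta)$. Theorem 7 therefore gives
$$
\Gamma_T(\Theta)-1\le4\operatorname{diam}(\Theta)+16\log T\cdot R_T^*(\Theta)/\sqrt T.
$$
Combining this with Lemma 8 proves the claim. ∎

## VI. Conclusion

When every action is available, the half-moment capacity determines the minimax regret of bandits with fixed expert advice, up to polylogarithmic factors and an additive $\sqrt T$. To the same accuracy, oblivious adversarial losses are no harder than i.i.d. losses on any policy set. Having to follow a policy, on the other hand, can cost a polynomial factor.

The result has three limitations. First, the upper bound comes from the minimax theorem, so it does not supply an efficient algorithm. Its logarithmic factor is large and includes $\log N$. Second, it concerns expected regret and relies on randomization hidden from the adversary. We make no claim about high-probability regret or adaptive adversaries. Third, when the diameter is small and $\Gamma_T(\Theta)$ is close to one, Theorem 1 does not determine how far below $\sqrt T$ the regret lies. Examples 1 and 2 settle this for two families, and the general case is left open.

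## Appendix A: Proof of Lemma 2

*The sample.* Let $M=2+2\log(KT)$ and $n=\lceil\log_2(KT)\rceil$. Draw $\rho$ uniformly from $\{2^{-1},\dots,2^{-n}\}$. Put each action in a set $\mathcal K$ independently with probability $\rho$. An extra index $0$ stands for the action $G_t$ in round $t$. Define
$$
p_t(0)=\frac14,\qquad p_t(j)=\frac1{4M}\Big(1\wedge\frac{x_t(j)}\rho\Big).
$$
Given $\rho$, the variable $4M\sum_{j\in\mathcal K}p_t(j)$ is a sum of independent $[0,1]$-valued variables, and its mean is at most one. Its exponential moment is thus at most $e^2$. By Markov's inequality and a union bound, with probability at least $1-1/(KT)$ we have $\sum_{j\in\mathcal K}p_t(j)\le1/4$ for all $t$. We then call the sample *regular*. If this inequality ever fails, the strategy plays $G_t$ from that round on.

*The strategy.* In round $t$, it takes one of the following mutually exclusive steps.

- For each $j\in\mathcal K\cup\{0\}$, with probability $p_t(j)$, it *probes* $j$ by playing it.
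- For each $j\in[K]$, with probability $(x_t(j)-\rho)_+/(4M)$, it plays $j$ and ignores the feedback.
- With probability $1/4$, it *exploits* by sampling from a distribution $w_t$ on $\mathcal K\cup\{0\}$.
- With the remaining probability, it plays $G_t$.

To define $w_t$, consider all triples $(j,W,\eta)$, where $j\in\mathcal K\cup\{0\}$, $W$ is an interval, and $\eta\in\{2^{-3},\dots,2^{-3-d}\}$. A triple is *awake* at $t$ if $t\in W$ and either $j=0$ or $x_t(j)\ge\rho/T$. Each triple starts with wealth one. When it is awake, its wealth is multiplied by $1+\eta\hat y_t(j)$, where
$$
\hat y_t(j)=\frac{r_t(j)\,\mathbb I\{\text{probe }j\}}{p_t(j)}-4r_t(A_t)\,\mathbb I\{\text{exploit}\}.
$$
Let $w_t(j)$ be proportional to the sum of $\eta$ times wealth over the awake triples with index $j$.

*Interval guarantees.* Condition on a regular sample. For an awake index $j$, the estimate $\hat y_t(j)$ has conditional mean $r_t(j)-\langle w_t,r_t\rangle$ and conditional second moment at most $2/p_t(j)$.

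By the choice of $w_t$, the total wealth is a martingale. Jensen's inequality then bounds the expected final log-wealth of each triple by the logarithm of the number of triples, which is $O(\log(KT))$.

Let $\nu(j,W)=\sum_{t\in W}\big(T\wedge(\rho/x_t(j))\big)$ for $j\in\mathcal K$, and let $\nu(0,W)=0$. We have $\eta\hat y_t(j)\ge-1/2$, and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Hence
$$
\mathbb E\sum_{t\text{ awake}}\big(r_t(j)-\langle w_t,r_t\rangle\big)\le\frac{O(\log(KT))}\eta+8M\eta\big(T+\nu(j,W)\big).
$$
The number of other rounds in $W$ is at most $T\wedge(\nu(j,W)/T)\le\sqrt{\nu(j,W)}$. Since $\nu(j,W)\le T^2$, some available $\eta$ is within a factor of two of $1/\big(8\sqrt{T+\nu(j,W)}\big)$. So for some $\Lambda_0=O(\log(KT))$,
$$
\mathbb E\sum_{t\in W}\langle w_t,y_t\rangle\ge y(W,j)-\Lambda_0\big(\sqrt T+\sqrt{\nu(j,W)}\big).
$$
Apply this with $j$ on $W_j$ and with index $0$ on the two remaining intervals, or with index $0$ on the whole horizon. Writing $f_j=\big(y(W_j,j)-\Lambda_0\sqrt{\nu(j,W_j)}\big)_+$, we get
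$$
\mathbb E\sum_t\langle w_t,y_t\rangle\ge\max_{j\in\mathcal K}f_j-3\Lambda_0\sqrt T,
$$
where an empty maximum is zero.

*Averaging over the sample.* Given a regular sample, the expectation of $\sum_ty_t(A_t)$ is at least
$$
\sum_t\Big(\sum_{j\in\mathcal K}p_t(j)y_t(j)+\sum_{j\in[K]}\frac{(x_t(j)-\rho)_+}{4M}y_t(j)\Big)+\frac14\max_{j\in\mathcal K}f_j-\Lambda_0\sqrt T.
$$
For any sample this expression is at most $KT$, while $\sum_ty_t(A_t)\ge-T$. We may therefore average it over all samples at an additive cost of at most $2$. Its first sum has mean exactly $\frac1{4M}\sum_t\langle x_t,y_t\rangle$.

It remains to bound the maximum. Let
$$
f_j'=\Bigg(y(W_j,j)-\Lambda_0\sqrt{\sum_{t\in W_j}\Big(T\wedge\frac{u(j)}{x_t(j)}\Big)}\Bigg)_+.
$$
The set $H_\rho=\{j:\rho<u(j)\le2\rho\}$ has at most $1/\rho$ elements, and $f_j\ge f_j'$ on it. Given $\rho$, each $j\in H_\rho$ is the only element of $\mathcal K\cap H_\rho$ with probability at least $\rho(1-\rho)^{1/\rho-1}\ge u(j)/(2e)$. Actions in no $H_\rho$ have $u(j)\le1/(KT)$, so they contribute at most one to $\sum_ju(j)f_j'$. Therefore
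$$
\mathbb E\sum_ty_t(A_t)\ge\frac1{4M}\sum_t\langle x_t,y_t\rangle+\frac1{8en}\Big(\sum_ju(j)f_j'-1\Big)-\Lambda_0\sqrt T-2.
$$
Rearranging proves the lemma. ∎

## Appendix B: Proof of Lemma 5

*Too many jumps.* Conditionally on $I=i$, the process $1/P_t(i)$ is a supermartingale bounded below by one. Let $\kappa=3/\sqrt8$. We have $\sqrt x\le(1+x)/2$ for all $x>0$, and $\kappa\sqrt x\le(1+x)/2$ for $x\notin(1/2,2)$.

Apply these inequalities to the ratios of the supermartingale between consecutive jump times, stopped at $T$. If $n_J$ is the number of jumps of $I$, optional stopping gives
$$
\mathbb E[\kappa^{n_J}\mid I=i]\le P_1(i)^{-1/2}.
$$
Hence $\mathbb E\kappa^{n_J}\le\sqrt N$. Since $17\log\kappa>1$, Markov's inequality gives $\mathbb P(n_J>n_0)\le1/T$.

*Too many phases.* Consider a phase of $I$ that ends because $I$ is not good in its current cohort. Call it *type A* if $I$ is present but not good in that cohort at the first or the last round of the cohort's interval. Otherwise call it *type B*.

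Let $p_n$ be the probability that $I$ starts phase $n$, for $n\le n_2+1$. The expected mass $\beta$ of cohort $(W,n)$ is the probability that $I$ joins it. For fixed $n$, these probabilities sum to at most $dp_n$. By Lemma 4, applied at the two end rounds, phase $n$ occurs and is of type A with probability at most $40dp_n/\lambda=p_n/2$.

Now suppose a phase of type B ends in the cohort $(W,n)$. It ends strictly after $t_W$, because all members are present at $t_W$. Later phases thus use intervals that start later, so distinct type-B phases have distinct intervals.

Goodness is never regained, so $I$ cannot be present at the last round of $W$. Hence $W$ contains a jump after $t_W$. The first such jump is among the first $n_0+1$ jumps, since $I$ had not been dropped when it joined. Each jump lies in $d$ dyadic intervals, so there are at most $d(n_0+1)$ phases of type B. Counting the final phase as well, at most $n_1$ phases are not of type A.

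Let $\Sigma_n=\sum_{n'\ge n}p_{n'}$ be the expected number of phases with index at least $n$. We have shown that $\Sigma_n\le\Sigma_n/2+n_1p_n$. Therefore $\Sigma_1\le2n_1$ and
$$
\Sigma_{n+1}=\Sigma_n-p_n\le\Big(1-\frac1{2n_1}\Big)\Sigma_n.
$$
It follows that $p_{n_2+1}\le2n_1e^{-n_2/(2n_1)}\le1/T$. Adding the two probabilities proves the lemma. ∎
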